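# The Power of an Incomplete State

Claude

*Autonomous unpublished manuscript*

***Abstract*—A differentially private mechanism on $n$ rows can answer exponentially many counting queries if each answer may depend on all of the queries. Dwork, Naor and Vadhan showed that it can answer only about $n^2$ if each answer depends on its own query alone. We ask what happens in between. Each of $t$ servers answers one query and is told the others, except for a random $\gamma$ fraction that it misses. How much loss can the state survive?**

**We show that there is a threshold at $\gamma\approx 1/\log|\mathcal U|$, up to factors polylogarithmic in $t$, where $\mathcal U$ is the data universe. Above it the state is worthless: for almost every pattern of losses only $O(n^2)$ queries can be answered, even though each server may see nearly all of them. Below it, we give a mechanism that answers exponentially many. If the losses are drawn after the queries are fixed, the threshold disappears, and the same mechanism tolerates the loss of nearly every message.**

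***Keywords*—differential privacy; stateless mechanisms; fingerprinting; correlated sampling**

## I. Introduction

Independent noise allows a curator to answer roughly $n^2$ counting queries on a database of $n$ rows with differential privacy [1], [3]. Coordinated noise allows exponentially many [2], [3], [4]. Dwork, Naor and Vadhan [5] proved that the coordination is essential. Servers that share the database and a random tape, but do not learn one another's queries, cannot answer more than $\tilde O(n^2)$ queries. In their terminology, such a mechanism is *stateless*.

These results treat state as something a server either has or lacks. A replicated system is usually in neither position: its servers forward their queries, but some links are down and some messages are dropped. Gaps may also be deliberate. An analyst may insist that her query have no influence on the answers given to a few competitors, while not caring about anyone else. Is almost all of the state almost as good as all of it?

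We model this by a *visibility graph*, which records the queries that each server sees. In the random graph $\mathcal G(t,\gamma)$, each of the $t$ servers misses each other server's query independently with probability $\gamma$. Write $d=\ln|\mathcal U|$.

Existing techniques say little about this graph. The attack of [5] needs many servers that are mutually invisible, and for $\gamma\le1/2$ such sets have size $O(\log t)$. That leaves the bound $n=\tilde\Omega(\sqrt d)$, which holds even with complete state [6]. In the other direction, one can split the servers into groups that have complete state internally. There are $\tilde\Omega(\gamma t)$ groups, and they must share the privacy budget. So it was not known whether $n$ must be polynomial in $t$ or can be polylogarithmic.

### A. Our Results

In this overview the error and $\varepsilon$ are small constants, $\delta=1/t$, and $d$ is at least a large multiple of $\log(n+t)$.

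*A Little Loss Destroys the State:* If $\gamma\ge(\ln^2t)/d$, then for almost every visibility graph, every accurate private mechanism has $t=O(n^2)$ (Corollary II.4). The servers might as well ignore their messages and add independent noise.

This follows from a bound for all graphs (Theorem II.3). Call a set of servers a *chain* if it can be ordered so that each member sees all the earlier ones. The chains are the sets that could run an online stateful mechanism among themselves. We show that the state is worthless once the universe is somewhat larger than the number of chains. For the empty graph this is the quadratic barrier of [5], and for the complete graph it is the $\sqrt d$ barrier of [6].

*A Mechanism That Tolerates Loss:* If $\gamma=O(1/(d\ln t))$, then for almost every graph, $n=O(d\log^5t)$ rows suffice (Theorem III.2). Thus the threshold is determined to within a factor $O(\log^3t)$.

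For example, let $d=\sqrt n$. At loss rate $n^{-0.52}$ the servers can answer $\exp(n^{0.01})$ queries. At loss rate $n^{-0.48}$ they cannot answer $64n^2$.

*Unforeseen Losses Are Cheap:* Both statements above allow the queries to depend on the graph. Suppose instead that the queries are fixed first, and each message is then delivered with probability $\lambda=1-\gamma$. Then $n=O(d^{3/2}\log^{7/2}t/\sqrt\lambda)$ rows suffice, even if the graph is published with the answers (Theorem III.3). The dependence on $\lambda$ is optimal. At $\gamma=1/2$, therefore, the number of answerable queries is quadratic or exponential according to whether the analysts learn the losses before or after they ask.

*Additional Related Work:* To our knowledge, visibility graphs have not been studied in this setting. The nearest question is in [5], which asks how the *amount* of communication trades off against the number of queries. Here the amount is nearly maximal, and it is the pattern that matters. Hsu, Roth and Ullman [7] hide one query, or one analyst, from all others. Cohen et al. [8] extend the attack of [5] to mechanisms that approximately forget past queries, and deduce that the $n^{-1/4}$ error in [5] is optimal. Both works concern approximate hiding by a curator who sees every query.

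Our attack uses the fingerprinting method [6], [9], [11], with the prior and derivative identity of Steinke and Ullman [10]. What we add is a way to hide the fingerprint from every server's view at once. It is in the spirit of the extremal distributions for the Lovász Local Lemma, which are also signed sums over independent sets [12], [13].

Our mechanism adapts boosting for queries [3], with small synopses [2] chosen by the exponential mechanism [14]. Capped weights appear in [15], and [7] combines them with separate noisy answers for the few queries left over. The equivalence between sorting perturbed scores and repeating the exponential mechanism is used in [16]. Correlated sampling [17], [18] is a standard tool for making two runs of an algorithm agree, as in the study of replicability [19], [20]. We need something different from agreement between two runs: a bound on the number of distinct states among exponentially many runs, failing with probability at most $\delta$.

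## II. The Fragility of State

In this section we prove the negative result. As in [5], the servers share the database and an unlimited random tape, and each answers one query. They may also know the entire graph.

### A. Model for the Lower Bound

A database is an $n$-element set $x\subseteq\mathcal U$. Two databases are *adjacent* if one is obtained from the other by replacing an element. A counting query is a predicate $q:\mathcal U\to\{\pm1\}$, with value $q(x)=\frac1n\sum_{w\in x}q(w)$. A mechanism maps $x$ and queries $q_1,\dots,q_t$ to random answers $y=(y_1,\dots,y_t)$.

The mechanism is *$(\varepsilon,\delta)$-differentially private* if, for all queries, all adjacent $x,x'$ and all events $E$,
$$\Pr_x[y\in E]\le e^\varepsilon\Pr_{x'}[y\in E]+\delta .$$
It has *expected error $\alpha$* if $\mathrm E|y_v-q_v(x)|\le\alpha$ for all inputs and all $v$. We assume throughout that $0<\varepsilon\le1$ and $t\ge2$.

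**Definition II.1.** A *visibility graph* $G$ assigns to each $v\in[t]$ a *view* $N(v)\subseteq[t]$ containing $v$. A mechanism is *$G$-local* if each $y_v$ is a function of $x$, the shared tape and $(q_u)_{u\in N(v)}$. It *respects $G$* if the distribution of each $y_v$ is determined by $x$ and $(q_u)_{u\in N(v)}$.

Every $G$-local mechanism respects $G$. The weaker notion also makes sense for a central curator: it says that analyst $v$ learns nothing about the queries outside $N(v)$. Our lower bound assumes only the weaker notion and our mechanism satisfies the stronger, so the threshold is the same for both.

**Definition II.2.** A set $\Gamma\subseteq[t]$ is a *chain* if it can be listed as $c_1,\dots,c_k$ with $c_i\in N(c_j)$ whenever $i\le j$. The empty set is a chain.

### B. The Lower Bound

**Theorem II.3.** *Let $G$ have $K$ chains, let $|\mathcal U|\ge200K(n+t)^2$, and let $\delta\le1/(32n)$. If an $(\varepsilon,\delta)$-differentially private mechanism respects $G$ and has expected error $\alpha$, then*
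$$\alpha+\frac1{\sqrt n}\ \ge\ \min\left\{\frac14,\ \frac{\sqrt t}{32\,\varepsilon n}\right\}.$$

Independent Gaussian noise has error $O(\sqrt{t\log(1/\delta)}/(\varepsilon n))$ and uses no state at all.

**Corollary II.4.** *Let $\delta\le1/(32n)$ and $d\ge\frac{\ln^2t}{2\gamma}+5\ln(n+t)+7$. With probability at least $1-1/t$, the conclusion of Theorem II.3 holds for $G\sim\mathcal G(t,\gamma)$. In particular, $\alpha+n^{-1/2}<1/4$ then forces $t<64\varepsilon^2n^2$.*

*Proof:* Counting ordered lists and maximizing the exponent over $k$,
$$\mathrm E K\le\sum_{k=0}^t t^ke^{-\gamma k(k-1)/2}\le(t+1)\exp\left(\frac{\ln^2t}{2\gamma}+\frac{\ln t}2+\frac18\right).$$
With probability at least $1-1/t$ we have $K\le t\,\mathrm EK$, and then $200K(n+t)^2\le e^d$. ∎

The idea of the attack is as follows. Query $v$ will have a hidden bias $p_v$ on the rows of the database. A server with complete state could recognize other elements of the universe that resemble these rows, and estimate $p_v$ from them at no cost in privacy. We fill the universe with decoys that exactly cancel this evidence in every view. Server $v$ must then read $p_v$ from the rows themselves, and $t$ such readings identify a row.

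*Proof of Theorem II.3:* Put $\rho=2(\alpha+n^{-1/2})$. We may assume $\rho\le1/2$. Clip every answer to $[-\rho,\rho]$. The resulting mechanism is still private and still respects $G$, and from now on $y$ denotes its output.

For a chain $\Gamma$, let $I(\Gamma)=\bigcap_{c\in\Gamma}N(c)$, with $I(\emptyset)=[t]$. Define
$$\chi^\Gamma_u=\begin{cases}+1&u\in I(\Gamma)\setminus\Gamma,\\-1&u\in I(\Gamma)\cap\Gamma,\\0&u\notin I(\Gamma).\end{cases}$$
The input is generated as follows.

1. Draw $p_1,\dots,p_t$ independently from $[-\rho,\rho]$ with density $1/(\nu(1-p^2))$. The normalizing constant satisfies $\nu\le8\rho/3$.
2. Draw $x$ uniformly. Label each element of $x$ by the empty chain, and each other element of $\mathcal U$ by an independent uniformly random chain.
3. For each $w\in\mathcal U$, with label $\Gamma$, draw the bits $q_u(w)$, $u\in[t]$, with means $\chi_u^\Gamma p_u$. All these bits are drawn independently.

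Since $\chi^\emptyset$ is the all-ones vector, query $u$ has mean $p_u$ on each row of the database.

**Claim II.5.** *Fix $v$, $x$, $p$ and $w\notin x$. Averaged over the label of $w$, the distribution of $(q_u(w))_{u\in N(v)}$ does not depend on $p_v$.*

*Proof:* A label with $v\notin I(\Gamma)$ gives a distribution that does not involve $p_v$. We pair up the remaining labels.

If $v\in I(\Gamma)\setminus\Gamma$, then every member of $\Gamma$ sees $v$. So $\Gamma\cup\{v\}$ is a chain, with $v$ listed first, and $I(\Gamma\cup\{v\})=I(\Gamma)\cap N(v)$ contains $v$. Conversely, if $v\in I(\Gamma)\cap\Gamma$, then $\Gamma\setminus\{v\}$ is a chain and $v\in I(\Gamma\setminus\{v\})$. Hence the remaining labels form pairs $\Gamma,\ \Gamma\cup\{v\}$.

The two vectors $\chi$ in a pair agree on $N(v)\setminus\{v\}$ and have opposite signs at $v$. In the average of the two distributions, $q_v(w)$ is therefore unbiased and independent of the other bits in the view. ∎

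Let $A_w=(q_u(w)-p_u)_{u\in[t]}$. Let $\xi$ be a uniformly random element of $x$, and set $Z=\langle y,A_\xi\rangle$. Note that $|Z|\le t$.

**Claim II.6.** $\mathrm EZ\ge3t/(8n)$.

*Proof:* Fix $v$, $x$ and the biases other than $p_v$. Let $b\in\{\pm1\}^n$ list the values of $q_v$ on $x$. The remaining bits of the queries in $N(v)$ are independent of $b$, and by Claim II.5 their distribution does not depend on $p_v$. Since the mechanism respects $G$, we have $\mathrm E[y_v\mid b,p_v]=f(b)$ for some function $f$. Thus
$$g(p_v):=\mathrm E[y_v\mid p_v]=\sum_bf(b)\prod_{i=1}^n\frac{1+b_ip_v}2 .$$
Differentiating gives
$$(1-p_v^2)\,g'(p_v)=\mathrm E\Big[y_v\sum_i(b_i-p_v)\ \Big|\ p_v\Big].$$
Clipping can only move an answer closer to $p_v$, and $\mathrm E|q_v(x)-p_v|\le n^{-1/2}$. Hence $|g(p_v)-p_v|\le\rho/2$ throughout $[-\rho,\rho]$. Integrating against the prior,
$$\mathrm E\Big[y_v\sum_i(b_i-p_v)\Big]=\frac{g(\rho)-g(-\rho)}\nu\ge\frac\rho\nu\ge\frac38 .$$
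Sum over $v$ and divide by $n$. ∎

**Claim II.7.** $\mathrm EZ\le3t/(16n)+3\varepsilon\rho\sqrt t$.

*Proof:* Let $\Pi$ be the set of elements labeled $\emptyset$, and let $m=|\Pi|-n$. This is a binomial variable with mean at least $128(n+t)^2$. The event $m<64(n+t)^2$ has probability at most $e^{-16(n+t)^2}$, so it contributes at most $t/(16n)$ to $\mathrm EZ$.

Now condition on $p$ and on a labeling with $m\ge64(n+t)^2$. Then $x$ is a uniform $n$-subset of $\Pi$, independent of the queries. The vectors $A_w$, $w\in\Pi$, are independent and identically distributed, with mean zero and covariance $\Sigma=\mathrm{diag}(1-p_u^2)$.

Obtain $x'$ from $x$ by replacing $\xi$ with a uniform element of $\Pi\setminus x$. Let $y'$ be the output on $x'$ with the same queries, and let $Z'=\langle y',A_\xi\rangle$. Given $x'$, the queries and $y'$, the element $\xi$ is uniform in $\Pi\setminus x'$. Let $\bar A$ and $\hat\Sigma$ be the averages of $A_w$ and $A_wA_w^\top$ over that set. Then
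$$\mathrm E\|\bar A\|^2\le\frac tm,\qquad \mathrm E\|\hat\Sigma-\Sigma\|_F^2\le\frac{(9t/4)^2}m\le1 .$$
Since $\|y'\|\le\rho\sqrt t$ always,
$$\mathrm EZ'=\mathrm E\langle y',\bar A\rangle\le\frac{\rho t}{\sqrt m}\le\frac t{16n},\qquad \mathrm EZ'^2=\mathrm E\,y'^\top\hat\Sigma y'\le2\rho^2t .$$
Apply differential privacy to the positive and negative parts of $\langle\cdot,A_\xi\rangle$, with the queries, $x$ and $x'$ fixed, and then average. This gives
$$\mathrm EZ\le\mathrm EZ'+(e^\varepsilon-1)\,\mathrm E|Z'|+2\delta t\le\frac t{16n}+3\varepsilon\rho\sqrt t+\frac t{16n}.$$
Adding the contribution of small $m$ proves the claim. ∎

Claims II.6 and II.7 give $\rho\ge\sqrt t/(16\varepsilon n)$, which is the theorem. ∎

*Remarks and Extensions:* The empty graph has $t+1$ chains and the complete graph has $2^t$, which gives the two special cases mentioned in the Introduction. The theorem applies to any subset of the servers, by giving the others a constant query. It also applies when queries arrive one at a time and a server can hear only earlier ones, since shrinking views creates no new chains.

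## III. Coordination Despite Loss

We now construct a mechanism for the other side of the threshold. The difficulty is that servers with different views reach different states, and each distinct state draws separately on the privacy budget.

### A. Model and Definitions

Each server receives a query and broadcasts it. It then answers, using the messages that arrived. There is no second round, and a server knows nothing about the graph beyond its own view.

**Definition III.1.** A mechanism is *$(\alpha,\delta)$-accurate* if, on every input, all $t$ answers have error at most $\alpha$ with probability at least $1-\delta$. It is *$(\varepsilon,\delta)$-private under fresh losses with delivery rate $\lambda$* if the following is $(\varepsilon,\delta)$-differentially private: given $x$ and the queries, draw $G\sim\mathcal G(t,1-\lambda)$, run the servers on their views, and output $(G,y)$.

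In this section $\alpha,\delta\in(0,1/2]$, and $C$ is a sufficiently large absolute constant. We assume $|\mathcal U|\ge t/\delta$, which can be arranged by adding unused elements to the universe.

### B. The Loss-Tolerant Mechanism

**Theorem III.2 (losses known in advance).** *Let $\gamma\le1/20$ and*
$$n\ge\frac{C\,d\ln^5(t/\delta)}{\alpha^3\varepsilon}\cdot\left(\frac t\delta\right)^{C\gamma d/\alpha^2}.$$
*With probability at least $1-1/t$ over $G\sim\mathcal G(t,\gamma)$, there is a $G$-local mechanism that is $(\varepsilon,\delta)$-differentially private and $(\alpha,\delta)$-accurate.*

The last factor is a constant when $\gamma=O(\alpha^2/(d\ln(t/\delta)))$.

**Theorem III.3 (fresh losses).** *Let $0<\lambda\le1$ and*
$$n\ge\frac{C\,d^{3/2}\ln^{7/2}(t/\delta)}{\alpha^4\varepsilon\sqrt\lambda}.$$
*There is a mechanism that is $G$-local and $(\alpha,\delta)$-accurate on every graph $G$, and is $(\varepsilon,\delta)$-private under fresh losses with delivery rate $\lambda$.*

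One mechanism proves both theorems. Set
$$a=\alpha/4,\qquad L=\lceil20\ln(t/\delta)\rceil,\qquad H=\mathcal U^{\lceil256/a^2\rceil},\qquad h=\ln|H|+L=O(d/\alpha^2).$$
The sample size $s\ge512h$ is a multiple of four, to be chosen later, and $\kappa=256h/s$.

An element $z\in H$ is a *synopsis*, and $q(z)$ is the average of $q$ over its entries. Its loss on query $u$ is
$$\ell_u(z)=\min\left\{1,\ \max\left\{0,\ \frac{|q_u(z)-q_u(x)|}a-3\right\}\right\}.$$
A *state* is a sequence $\sigma$ of at most $L$ synopses. Let $S_u(\sigma)$ be the sum of their losses on query $u$.

For every state $\sigma$, the shared tape holds exponential variables $E_{\sigma,u}$ ($u\in[t]$) and $F_{\sigma,z}$ ($z\in H$) of mean one, and Laplace variables $\eta_{\sigma,u}$ of scale $a/L$. All are independent. At $\sigma$, query $u$ has the *clock* $E_{\sigma,u}e^{-S_u(\sigma)}$ and the *noisy value* $b_{\sigma,u}=q_u(x)+\eta_{\sigma,u}$. For $T\subseteq[t]$, let
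$$\mathrm{err}_\sigma(z,T)=\#\{u\in T:\ |q_u(z)-b_{\sigma,u}|>2a\}.$$

Server $v$ starts in the empty state and proceeds as follows.

1. Let $T_v(\sigma)$ consist of the $s$ members of $N(v)$ with the earliest clocks, or all of $N(v)$ if it has fewer than $s$ members.
2. If $|\sigma|<L$, append to $\sigma$ the synopsis $z$ minimizing $F_{\sigma,z}\exp(\kappa\,\mathrm{err}_\sigma(z,T_v(\sigma)))$, and return to Step 1.
3. If $v\in T_v(\sigma)$, output $b_{\sigma,v}$. Otherwise output a median of $q_v(z)$ over the $L$ synopses $z$ in $\sigma$.

This uses only the queries in $N(v)$. We will repeatedly use the fact that, among independent exponential variables, each is the smallest with probability proportional to its rate.

*Accuracy:* This part of the analysis takes place within a single view.

**Lemma III.4.** *The mechanism is $(\alpha,\delta)$-accurate on every graph.*

*Proof:* Fix $v$. When $v$ reaches a state, the random variables belonging to that state are independent of its past. At each such state, all the noisy values have error at most $a$ except with probability $te^{-L}$. Assume that they do. If $|N(v)|\le s$, then $v$ outputs a noisy value and we are done. So let $|N(v)|>s$, and put $\mu=s/4$.

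Consider a state $\sigma$ with $|\sigma|<L$. Choose $c>0$ so that the numbers $\pi_u=\min\{1,ce^{S_u(\sigma)}\}$, $u\in N(v)$, sum to $\mu$. Call $z$ *poor* if $\sum_u\pi_u\ell_u(z)>\mu/8$. We first show that $v$ is unlikely to append a poor synopsis.

Let $R$ be the set of $u\in N(v)$ whose clocks are at most $c$. Each $u$ belongs to $R$ independently, with probability between $\pi_u/2$ and $\pi_u$. Except with probability $(e/4)^s\le e^{-L}$, we have $|R|\le s$, and hence $R\subseteq T_v(\sigma)$.

If $z$ is poor, the expected number of $u\in R$ with $\ell_u(z)>0$ is at least $s/64$, and each such $u$ is counted by $\mathrm{err}_\sigma$. By a Chernoff bound, except with further probability $|H|e^{-s/512}\le e^{-L}$, every poor $z$ has $\mathrm{err}_\sigma(z,T_v(\sigma))\ge s/128$.

On the other hand, by Chebyshev's inequality, a synopsis sampled from $x$ has error greater than $a$ on a given query with probability at most $1/256$. So some $z$ has $\mathrm{err}_\sigma(z,T_v(\sigma))\le s/256$. Step 2 therefore selects a poor synopsis with probability at most $|H|e^{-\kappa s/256}=e^{-L}$.

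Assume that no poor synopsis is appended. Let $\phi(y)=y$ for $y\le1$ and $\phi(y)=1+\ln y$ for $y\ge1$, and define
$$\Psi(\sigma)=\min_{c>0}\Big[\sum_{u\in N(v)}\phi\big(ce^{S_u(\sigma)}\big)-\mu\ln c\Big].$$
Since $y\phi'(y)=\min\{1,y\}$, the minimum is attained at the $c$ chosen above. Taking $c=1/t$ shows that initially $\Psi\le1+\mu\ln t$. By concavity,
$$\phi(ye^\ell)\le\phi(y)+2\ell\min\{1,y\}\qquad(0\le\ell\le1),$$
so each step increases $\Psi$ by at most $\mu/4$.

Also $\phi(y)\ge\max\{0,1+\ln y\}$, so $\Psi(\sigma)\ge\mu+\sum_{u\in B}S_u(\sigma)$ for every $B\subseteq N(v)$ of size $\mu$. At the final state, the average of $S_u$ over any such $B$ is therefore at most $\ln t+L/4<L/3$. Thus fewer than $\mu$ members of $N(v)$ have $S_u\ge L/3$.

If the median has error greater than $\alpha=4a$, then $S_v\ge L/2$. In that case a query with $S_u<L/3$ has an earlier clock than $v$ with probability at most $e^{-L/6}$. Except with probability $te^{-L/6}$, therefore, $v\in T_v(\sigma)$ and the server outputs its noisy value instead.

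Over all servers, the failure probability is at most $t(L+1)(t+3)e^{-L}+t^2e^{-L/6}\le\delta$. ∎

*Privacy of the Data:* Let $V_\sigma$ be the set of servers that visit $\sigma$. The *cost* of a run is
$$\sum_\sigma\Big|\bigcup_{v\in V_\sigma}T_v(\sigma)\Big|.$$

**Lemma III.5.** *Suppose that on every input the cost exceeds $W$ with probability at most $\delta/8$. If $n\ge CL^{3/2}\sqrt W/(\alpha\varepsilon)$, then the mechanism is $(\varepsilon,\delta)$-differentially private. The same holds if $G$ is drawn independently of the input and included in the output.*

*Proof:* We simulate all the servers centrally, treating states in order of length. At state $\sigma$ the set $V_\sigma$ is already known, and we draw queries one at a time.

Call $v\in V_\sigma$ *unfinished* while fewer than $\min\{s,|N(v)|\}$ members of $N(v)$ have been drawn at $\sigma$. Let $D$ be the set of undrawn queries that lie in the view of some unfinished server. Draw the member $u$ of $D$ with the earliest clock, reveal $u$ and $b_{\sigma,u}$, and repeat until every server is finished.

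An unfinished server receives the members of its view in clock order. So the revealed values determine every $T_v(\sigma)$, and the queries drawn are exactly the union of these sets. Steps 2 and 3 need no further access to $x$.

The set $D$ is determined by the revealed values, and it only shrinks. By memorylessness, given all that has been revealed, the next draw is $u\in D$ with probability proportional to $e^{S_u(\sigma)}$. Replacing a row changes each $S_u(\sigma)$ by at most $2L/(an)$. Hence the draw is $(\varepsilon_0,0)$-private for $\varepsilon_0=4L/(an)$, and so is the release of $b_{\sigma,u}$.

Abort the simulation if it needs more than $W$ draws. By advanced composition [3], $j$ adaptively chosen $(\varepsilon_0,0)$-private steps are together
$$\big(\varepsilon_0\sqrt{2j\ln(2/\delta)}+j\varepsilon_0(e^{\varepsilon_0}-1),\ \delta/2\big)\text{-private.}$$
With $j=2W$, the first parameter is at most $\varepsilon$. On each input, the output of this simulation is within total variation distance $\delta/8$ of the true output. Finally, $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

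*Counting the States:* Fix the input, and condition on all clocks and noisy values. Suppose that each state $\sigma$ has a *reference score* $R_\sigma:H\to\mathbb R$ that does not depend on the variables $F$. For $\theta\ge0$, call $z$ a *near-winner* at $\sigma$ if $F_{\sigma,z}e^{R_\sigma(z)}$ is within a factor $e^{2\theta}$ of its minimum over $H$. The *main states* are those obtained from the empty state by repeatedly appending near-winners.

A server $v$ that takes Step 2 at a main state $\sigma$ moves to another main state, provided that
$$\big|\kappa\,\mathrm{err}_\sigma(z,T_v(\sigma))-R_\sigma(z)\big|\le\theta\qquad\text{for all }z\in H.\tag{1}$$

**Lemma III.6.** *Except with probability $e^{-L}$, there are at most $(L+1)J$ main states, where $J=\lceil Le^{2\theta L}\rceil$.*

*Proof:* Fix $\sigma$, and scale the rates $\omega_z\propto e^{-R_\sigma(z)}$ to sum to one. The minimum $\tau$ of $F_{\sigma,z}/\omega_z$ is exponential with mean one. Given $\tau$ and the minimizer, each other $z$ is a near-winner independently with probability $1-\exp(-\omega_z(e^{2\theta}-1)\tau)$.

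The number of other near-winners is thus stochastically dominated by a Poisson variable of mean $(e^{2\theta}-1)\tau$. Averaging over $\tau$, the total number is dominated by a geometric variable on $\{1,2,\dots\}$ with success probability $e^{-2\theta}$. These numbers are independent across states.

A sum of $\mathrm{Geom}(p)$ many independent $\mathrm{Geom}(p')$ variables is $\mathrm{Geom}(pp')$. So the number of main states of length $L$ is dominated by $\mathrm{Geom}(e^{-2\theta L})$, and it exceeds $J$ with probability at most $e^{-L}$. Every shorter main state has a main successor, so no other length has more. ∎

It remains to choose reference scores for which nearly all servers satisfy (1).

*Proof of Theorem III.2:* Take $s=4\lceil128hL^2\rceil$, $r=\lceil15\gamma s\rceil+L$ and $\theta=\kappa r$. Then $r\le s$ and $\theta L\le3840\gamma hL+1$. We show that the cost is $O(s^2L^2J)$. This is immediate if $t\le2s$, so assume $t>2s$.

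A given server misses more than $r$ members of a given set of $2s$ queries with probability at most $(2e\gamma s/r)^r\le e^{-r}$, independently of the other servers. By a union bound, except with probability $t^{4s}e^{-2sr}\le1/t$, the graph has the following property:

> For every set of $2s$ queries, fewer than $2s$ servers miss more than $r$ of them.

Fix such a graph and any input. Let $T(\sigma)$ and $T^+(\sigma)$ consist of the $s$ and the $2s$ queries in $[t]$ with the earliest clocks at $\sigma$. Set $R_\sigma(z)=\kappa\,\mathrm{err}_\sigma(z,T(\sigma))$.

Call $v$ *typical* at $\sigma$ if it misses at most $r$ members of $T^+(\sigma)$. In that case $T_v(\sigma)\subseteq T^+(\sigma)$, and $T_v(\sigma)$ is obtained from $T(\sigma)$ by exchanging at most $r$ members. So (1) holds.

The servers that are typical at every main state visit only main states. Together they contribute at most $2s$ to the cost at each one. On the event of Lemma III.6 there are at most $2s(L+1)J$ other servers, and each contributes at most $(L+1)s$, wherever it goes. Except with probability $e^{-L}\le\delta/8$, the cost is therefore at most
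$$W=O(s^2L^2J)=O(h^2L^7)\,e^{O(\gamma hL)}.$$
Lemmas III.4 and III.5 complete the proof. ∎

*Proof of Theorem III.3:* Take $s=4\lceil10^7h^3L^2\rceil$, $r=5\sqrt{sh}$ and $\theta=\kappa(2r+1)$. Then $r\le s$ and $\theta L\le1/2$, so $J\le3L$.

Let $P(\sigma)$ and $P^+(\sigma)$ consist of the $\lceil s/\lambda\rceil$ and the $\lceil2s/\lambda\rceil$ queries with the earliest clocks, taking all of $[t]$ if there are too few. Set $R_\sigma(z)=\kappa\lambda\,\mathrm{err}_\sigma(z,P(\sigma))$. The main states are now determined by the input and the tape, so they are independent of $G$. Fix a tape for which the bound of Lemma III.6 holds.

For each main state $\sigma$, consider $|H|+2$ sets: $P(\sigma)$, $P^+(\sigma)$, and for each $z$ the set counted by $\mathrm{err}_\sigma(z,P(\sigma))$. Each such set $B$ has $\lambda|B|\le3s$. By Bernstein's inequality, allowing one extra member for $v$ itself,
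$$\Pr_G\Big[\big||N(v)\cap B|-\lambda|B|\big|>r\Big]\le2e^{-(r-1)^2/(8s)}\le2e^{-2h}.$$
A union bound over servers, main states and sets shows that no such deviation occurs, except with probability
$$2t(L+1)J(|H|+2)e^{-2h}\le e^{-L}.$$

Assume that none occurs, and let $\sigma$ be a main state. Either $P^+(\sigma)=[t]$, or it contains at least $s$ members of $N(v)$. In both cases $T_v(\sigma)\subseteq P^+(\sigma)$.

The sets $T_v(\sigma)$ and $N(v)\cap P(\sigma)$ are both initial segments of $N(v)$ in clock order. The second has at most $s+r+1$ members, and it either has at least $s-r$ or is all of $N(v)$. So the two sets differ in at most $r+1$ members, and
$$\big|\mathrm{err}_\sigma(z,T_v(\sigma))-\lambda\,\mathrm{err}_\sigma(z,P(\sigma))\big|\le2r+1 .$$
This is (1), so every server visits only main states. Except with probability $2e^{-L}\le\delta/8$, the cost is at most
$$W=(L+1)J\lceil2s/\lambda\rceil=O(h^3L^4/\lambda).$$
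Lemmas III.4 and III.5 complete the proof. ∎

*Optimality in $\lambda$:* Let $|\mathcal U|\ge Ct(n+t)^2$ and $\delta\le1/(Cn)$. Consider any local mechanism that is private under fresh losses and has expected error $\alpha$. Run the attack of Section II for the *empty* graph on $t'=\min\{t,\lfloor1/\lambda\rfloor\}$ servers, giving the rest a constant query.

Each attacked server sees no other attacked server with probability at least $1/e$. Conditioned on this event, its expected error is at most $e\alpha$, and the proof of Claim II.6 applies to it. When the event fails, replace its answer by zero, which is a function of $(G,y)$. Claim II.7 uses only privacy and clipping. Adjusting constants, we obtain
$$\alpha+n^{-1/2}=\Omega\big(\min\{1,\sqrt{t'}/(\varepsilon n)\}\big).$$
So the factor $1/\sqrt\lambda$ in Theorem III.3 is necessary for $\lambda\ge1/t$.

## IV. Open Problems

*The Critical Window:* For constant error, the transition occurs between $\gamma\approx1/(d\log t)$ and $\gamma\approx(\log^2t)/d$. We do not know its exact location, or whether it moves with $\alpha$ as Theorem III.2 suggests.

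*Fewer Rows:* Below the threshold our mechanism needs $\tilde O(d)$ rows, whereas complete state needs $\tilde O(\sqrt d)$. The excess comes from the few atypical servers, each of which is charged for an entire run. Can they be charged less?

*Online Queries:* The lower bound covers queries that arrive one at a time, but the mechanism treats them as a batch. Is the threshold the same for online, adaptively chosen queries?

*General Graphs:* Having few chains makes the state worthless, and the property used in Theorem III.2 makes it useful. Is there a single parameter that determines the required number of rows for every visibility graph?
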